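\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}
\usepackage[margin=25mm]{geometry}
\usepackage[numbers]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\bm{1}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\stat}{\mathrm{stat}}
\newcommand{\rd}{\mathrm{rd}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Minimizing ruin probabilities over reinsurance and investment with nearly optimal stochastic gradient complexity}
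\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Otsuki and Yagishita minimized the terminal ruin probability over static reinsurance and investment strategies. Their bound for reaching an $\varepsilon$-stationary strategy exceeds $\varepsilon^{-8}$ stochastic gradient calls.
For geometric Brownian assets and smooth claim distributions, including the models in their experiments, we reduce this to $\mathcal{O}(\varepsilon^{-2-\theta})$ calls for every $\theta>0$ and every fixed number of assets. We also prove that the exponent $2$ is optimal.
The same bound holds when solvency is checked on any finite set of dates.
For ruin in continuous time, which they left open, we construct an unbiased gradient estimator and obtain $\mathcal{O}(\varepsilon^{-3-\theta})$ calls.
In all cases only $\mathcal{O}(\varepsilon^{-2})$ scenarios are simulated, and this order is optimal.
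\end{abstract}

\section{Introduction}
An insurer controls its risk of insolvency by ceding part of its claims and by choosing how to invest its capital.
If $U_t$ is its surplus and solvency is checked on a closed set of dates $\cT\subset[0,T]$ containing $T$, this risk is measured by
\begin{equation}\label{eq:ruin}
\PP\Big(\inf_{t\in\cT}U_t<0\Big).
\end{equation}
The choice $\cT=\{T\}$ gives the terminal ruin probability, a finite set describes periodic reporting, and $\cT=[0,T]$ gives the classical finite-horizon ruin probability.

Ruin probabilities have traditionally been reduced by dynamic control, as in \citet{schmidli}, or by optimizing the Lundberg bound, as in \citet{hald}.
Simulation offers a more direct route.
\citet{asmussenrubinstein} estimated sensitivities of ruin probabilities and an optimal reinsurance parameter from a single simulation run.
\citet{privaultwei} computed sensitivities by Malliavin calculus, and \citet{loisel} treated the infimum of the reserve process.
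\citet{oy} combined a Malliavin weight with the stochastic projected gradient method to minimize \eqref{eq:ruin} for $\cT=\{T\}$.
For an objective with $\nu$-H\"older gradient, their Theorem 4.1 and Corollary 4.1 give $\mathcal{O}(\varepsilon^{-4-2/\nu-\theta})$ gradient calls for any $\theta>0$.
Their Theorem 3.2 supplies $\nu<1/2$ for the ruin probability, so the resulting exponent is larger than $8$.
They posed the case $\cT=[0,T]$ as a problem for future work.

General optimization theory closes only part of this gap.
The analysis of \citet{fatkhullin} gives the exponent $2+2/\nu$.
A Lipschitz gradient gives the exponent $4$ \citep{ghadimi,li}, and an estimator that is Lipschitz in mean square gives the exponent $3$ \citep{fang,zhou}.
\citet{arjevani} proved that the last two exponents are optimal for dimension-free methods.
Neither Lipschitz property is established in \citep{oy}.

We work with the structure of the ruin probability itself.
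We count both the simulated \emph{scenarios} of claims and prices and the \emph{gradient calls}, where one call evaluates the estimator at one strategy on one scenario.
The two counts coincide in \citep{oy}.
Our contributions are the following.
\begin{itemize}
\item For geometric Brownian assets, smooth claim distributions and any finite $\cT$, we find an $\varepsilon$-stationary strategy with $\mathcal{O}(\varepsilon^{-2})$ scenarios and $\mathcal{O}(\varepsilon^{-2-\theta})$ calls (Theorem \ref{thm:main}). The stationarity measure is that of \citep{oy}. Every method needs $\Omega(\varepsilon^{-2})$ scenarios (Theorem \ref{thm:lower}).
\item For every $\cT$, including $[0,T]$, we give an unbiased gradient estimator that is H\"older continuous in mean square with any exponent below $1/2$, uniformly in $\cT$ (Theorem \ref{thm:path}). This yields $\mathcal{O}(\varepsilon^{-2})$ scenarios and $\mathcal{O}(\varepsilon^{-3-\theta})$ calls. The main difficulty is to control the time of the minimal surplus when the risky position is close to zero.
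\item For $\cT=\{T\}$ and general asset distributions, we give an estimator that needs neither a weight function nor knowledge of the claim density. We raise the H\"older exponent of the gradient to $1$ under a mild condition on the claims (Theorem \ref{thm:terminal}). Some condition of this kind is necessary, and one is missing from \citep{oy} (Remark \ref{rem:oy}).
\end{itemize}

Section \ref{sec:model} sets up the model, and Section \ref{sec:grad} studies the estimators and the regularity of the ruin probability.
Section \ref{sec:alg} analyzes the algorithm.
Section \ref{sec:complexity} proves the upper and lower complexity bounds, and Section \ref{sec:end} lists what remains open.

\subsection{Notation and Preliminaries}
We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. The symbol $\tilde{\mathcal O}$ hides powers of $\log(1/\varepsilon)$.
Constants $C$ may change from line to line. They may depend on the model and on fixed exponents, but not on the strategies or the accuracy.

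Let $\cX\subset\R^d$ be compact and convex, with projection $\proj_\cX$ and normal cone $N_\cX$.
A continuous map $\nabla f:\cX\to\R^d$ is a gradient of $f$ on $\cX$ if
\[
f(y)-f(x)=\int_0^1\langle\nabla f(x+s(y-x)),y-x\rangle\,ds\qquad(x,y\in\cX).
\]
The stationarity measure is
\[
\stat_f(x)\coloneqq\dist\big(0,\nabla f(x)+N_\cX(x)\big).
\]
It depends only on the component of $\nabla f(x)$ parallel to the affine hull of $\cX$.
It satisfies $\stat_f(x)\ge-\langle\nabla f(x),v\rangle$ for every feasible unit direction $v$.
A random point $\hat x$ is \emph{$\varepsilon$-stationary} if $\E[\stat_f(\hat x)]\le\varepsilon$.

We use one fact from real algebraic geometry.

\begin{lemma}[{\citep[Chapter 4]{yomdincomte}}]\label{lem:semi}
Let $E$ be a subset of a unit cube in $\R^d$ defined by at most $s$ polynomial equations and weak inequalities of degree at most $k$.
There is $C=C(d,s,k)$ such that $E$ has at most $C$ connected components, and any two points of a component are joined within it by a piecewise smooth curve of length at most $C$.
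\end{lemma}

\section{Formulation of the problem}\label{sec:model}
We use the model of \citep{oy}.
Claims arrive at the jump times $T_i$ of a Poisson process $N_t$ of rate $\lambda$.
Their sizes $X_i>0$ are i.i.d.\ and are subject to inflation at rate $r\ne0$.
There are $m$ assets with positive prices $S_t=(S_t^{(1)},\dots,S_t^{(m)})$, where $S^{(j)}_0=1$.
Arrivals, sizes and prices are independent.

Let $u>0$ be the initial surplus and $c_2>c_1>0$ the reinsurance and insurance premium rates.
A strategy $x=(p,b)$ consists of portfolio weights and a retention level. It belongs to
\[
\cC\coloneqq\Big\{(p,b)\in\R^{m+1}: p\ge0,\ \textstyle\sum_jp^{(j)}=1,\ \underline b\le b\le1\Big\},\qquad 1-c_1/c_2\le\underline b<1 .
\]
With the net premium rate $c(b)\coloneqq c_1-(1-b)c_2\ge0$, the surplus is $U_t(x)=b\,(B_t(x)-Z_t)$, where
\[
Z_t\coloneqq\sum_{i=1}^{N_t}e^{rT_i}X_i,\qquad B_t(x)\coloneqq\frac{up^\top S_t+c(b)t}{b}>0 .
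\]
Our problem is
\begin{equation}\label{eq:problem}
\underset{x\in\cC}{\text{minimize}}\quad F_\cT(x)\coloneqq\PP\Big(\inf_{t\in\cT}U_t(x)<0\Big).
\end{equation}
A scenario $\xi$ consists of the claims and prices on $[0,T]$, together with one more independent copy $X$ of $X_1$.
We put $A\coloneqq\{N_T\ge1\}$, $\underline\rho\coloneqq\min\{1,e^{rT}\}$ and $\bar\rho\coloneqq\max\{1,e^{rT}\}$, and we note that
\begin{equation}\label{eq:gradB}
\nabla B_t(x)=\Big(\frac{uS_t}{b},\ -\frac{up^\top S_t-(c_2-c_1)t}{b^2}\Big).
\end{equation}

\section{Unbiased gradient estimators and regularity of ruin probability}\label{sec:grad}

\subsection{Terminal ruin with general assets}
In this subsection the prices only need to satisfy a moment condition.

\begin{assumption}\label{as:terminal}
$\E[X^{-3}]<\infty$ and $\E\|S_T\|^3<\infty$. There is $\alpha\in(0,1]$ such that $\E[(1+X^{-2})\one_{\{X\in I\}}]\le C|I|^\alpha$ for all intervals $I$.
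\end{assumption}

Gamma claims with shape larger than $3$ satisfy this with $\alpha=1$.
Define the random function
\[
g(z)\coloneqq\frac{\lambda}{|r|z}\one_{\{Z_T+\underline\rho X<z\le Z_T+\bar\rho X\}}\qquad(z>0),
\]
which satisfies $0\le g\le C/X$.
The next lemma is a form of the size-bias identity behind the recursion of \citet{panjer}.

\begin{lemma}\label{lem:density}
For any claim distribution and any $y>0$, we have $\PP(Z_T>y)=\E\int_y^\infty g(z)\,dz$.
\end{lemma}

\begin{proof}
Given $N_T=n$, the variable $Z_T$ has the law of a sum of $n$ independent copies of $e^{rV}X$, where $V$ is uniform on $[0,T]$.
On $\{Z_T>y\}$, the ratios of the summands to $Z_T$ add up to one.
Symmetry and $n\PP(N_T=n)=\lambda T\,\PP(N_T=n-1)$ give
\[
\PP(Z_T>y)=\lambda\,\E\int_0^T\frac{e^{rt}X}{Z_T+e^{rt}X}\one_{\{Z_T+e^{rt}X>y\}}\,dt .
\]
Now substitute $z=Z_T+e^{rt}X$.
\end{proof}

\begin{theorem}\label{thm:terminal}
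Suppose Assumption \ref{as:terminal}, and let $G(x,\xi)\coloneqq-g(B_T(x))\nabla B_T(x)$.
Then $\E G(x,\xi)=\nabla F_{\{T\}}(x)$, $\E\|G(x,\xi)\|^2\le C$, and
\begin{equation}\label{eq:terminal}
\E\|G(x,\xi)-G(x',\xi)\|^q\le C\|x-x'\|^\alpha\qquad(q=1,2;\ x,x'\in\cC).
\end{equation}
In particular, $\nabla F_{\{T\}}$ is $\alpha$-H\"older continuous.
\end{theorem}

\begin{proof}
Let $R_0\coloneqq1+\|S_T\|$.
By \eqref{eq:gradB}, $\|\nabla B_T\|$ and the Lipschitz constant of $\nabla B_T$ are at most $CR_0$.
Hence $\|G\|\le CR_0/X$, which is square integrable.

Let $0<y<y'$.
If $g(y)$ and $g(y')$ are both positive, then $y>\underline\rho X$ and $(1/y-1/y')^q\le y^{-q-\alpha}(y'-y)^\alpha$.
If exactly one is positive, then $Z_T+\rho X\in[y,y')$ for some $\rho\in\{\underline\rho,\bar\rho\}$.
Therefore
\[
|g(y)-g(y')|^q\le CX^{-q-\alpha}(y'-y)^\alpha+CX^{-q}\sum_{\rho\in\{\underline\rho,\bar\rho\}}\one_{\{y\le Z_T+\rho X<y'\}} .
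\]
Conditioning on $Z_T$ shows that the expectation is at most $C(y'-y)^\alpha$.
With $h=\|x-x'\|$, conditioning on $S_T$ then bounds the left side of \eqref{eq:terminal} by
\[
C\,\E[R_0^{q+\alpha}]h^\alpha+C\,\E[R_0^qX^{-q}]h^q\le Ch^\alpha .
\]

By Lemma \ref{lem:density}, $F_{\{T\}}(x)=\E\int_{B_T(x)}^\infty g(z)\,dz$.
The random integral is $CR_0/X$-Lipschitz in $x$.
Since $X$ has no atoms, at each fixed $x$ it is almost surely differentiable with gradient $G(x,\xi)$.
Dominated convergence proves unbiasedness.
\end{proof}

\begin{remark}\label{rem:oy}
Moment conditions alone do not make $F_{\{T\}}$ differentiable.
Take $m=1$, $S\equiv1$, $u\ne(c_2-c_1)T$ and $b_0\in(\underline b,1)$, and let $X$ equal the constant $B_T(1,b_0)/\underline\rho$.
By Lemma \ref{lem:density}, the density of $Z_T$ jumps at $y=\underline\rho X$ from $0$ to $\lambda e^{-\lambda T}/(|r|y)$. Thus $F_{\{T\}}$ has a kink at $b_0$.

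This example meets all moment conditions of \citep[Theorems 3.1 and 3.2]{oy}.
Those theorems also require a weight $w\in C^1([0,T])$ with $w(0)=0$ and $1/w\in L^4$. No such weight exists, since $|w(t)|\le Ct$.
The example shows that admitting more weights cannot by itself repair the statements.
This issue does not concern the general analysis in \citep[Section 4]{oy}.
\end{remark}

\subsection{Ruin on an arbitrary set of dates}
Constants in this subsection do not depend on $\cT$.

\begin{assumption}\label{as:path}
\begin{enumerate}[(a)]
\item $c(\underline b)>0$.
\item $X$ has a density $f_X$ that is bounded and $\frac12$-H\"older continuous on $(0,\infty)$. We set $f_X=0$ on $(-\infty,0]$.
\item For a possibly empty set $\cR\subset[m]$,
\[
S_t^{(j)}=e^{\mu_jt+Y_t^{(j)}}\quad(j\in\cR),\qquad S_t^{(j)}=e^{\mu_jt}\ \text{ with }\mu_j\ge0\quad(j\notin\cR).
\]
Here $Y$ is a centered Brownian motion with positive definite covariance matrix $\Sigma$, and $\mu$ is a bounded random vector independent of $Y$.
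\end{enumerate}
\end{assumption}

A constant $\mu$ gives the usual market of correlated geometric Brownian motions and cash.
No moment of $X$ is required.

We construct the estimator by integrating out the first claim, in the spirit of conditional Monte Carlo \citep{asmussen}.
For a nonempty compact set $J\subset[0,T]$, let $t_J(x)$ be the smallest minimizer of $t\mapsto B_t(x)$ on $J$.
On the event $A$, let $J_i\coloneqq\cT\cap[T_i,T_{i+1}]$ and $I\coloneqq\{i\in[N_T]:J_i\neq\emptyset\}$, so that $N_T\in I$. Define
\[
M_i(x)\coloneqq\min_{t\in J_i}B_t(x)-\sum_{l=2}^ie^{rT_l}X_l,\qquad M(x)\coloneqq\min_{i\in I}M_i(x).
\]
Let $i(x)$ be the smallest minimizing index and $\tau(x)\coloneqq t_{J_{i(x)}}(x)$.
The estimator is
\begin{equation}\label{eq:G}
G_\cT(x,\xi)\coloneqq-w(x)\,\nabla B_{t}(x)\big|_{t=\tau(x)},\qquad w(x)\coloneqq e^{-rT_1}f_X\big(e^{-rT_1}M(x)\big),
\end{equation}
with $w=0$ and $G_\cT=0$ outside $A$.

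Fix $\theta\in(0,1/8)$, put $\beta\coloneqq(1-\theta)/2$, and let
\[
R\coloneqq1+\sup_{t\le T}\Big(\|S_t\|+\max_j\frac1{S_t^{(j)}}\Big)+\sup_{s<t\le T}\frac{\|S_t-S_s\|}{(t-s)^\beta}.
\]
Since $\beta<1/2$, this variable has moments of all orders.
For $h\in(0,1]$ and $K\coloneqq h^{-\theta}$, Markov's inequality gives
\begin{equation}\label{eq:tail}
\PP(R>K)\le\E[R^2\one_{\{R>K\}}]\le Ch .
\end{equation}
When $\cR\neq\emptyset$, let $\mathbf e=(1,\dots,1)^\top$ and write
\begin{equation}\label{eq:factor}
Y_t=\zeta_t\mathbf e+Y_t^\perp,\qquad\zeta_t\coloneqq\frac{\mathbf e^\top\Sigma^{-1}Y_t}{\mathbf e^\top\Sigma^{-1}\mathbf e}.
\end{equation}
Computing covariances shows that $\zeta$ is a nondegenerate scalar Brownian motion independent of $Y^\perp$.
Finally, $\pi(x)\coloneqq\sum_{j\in\cR}p^{(j)}$ denotes the risky fraction of the portfolio.

The next lemma is a quantitative version of the Gaussian argument for uniqueness of a minimizer (cf.\ \citep{kimpollard}).
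The Gaussian smoothing deteriorates like $1/\pi(x)$. We compensate for this by showing that premium income confines the minimizer to a window whose length is proportional to $\pi(x)$.

\begin{lemma}\label{lem:argmin}
Under Assumption \ref{as:path}, for every nonempty compact $J\subset[0,T]$ and all $x,x'\in\cC$,
\[
\E|t_J(x)-t_J(x')|\le C\|x-x'\|^{1-4\theta},
\]
where $C$ does not depend on $J$.
\end{lemma}

\begin{proof}
We may assume $h\coloneqq\|x-x'\|\in(0,1]$.
Write $t=t_J(x)$, $t'=t_J(x')$, $s_0=\min J$ and $\pi=\pi(x)$.
The function $W_s(x)\coloneqq up^\top S_s+c(b)s$ has the same minimizers in $s$ as $B_s(x)$.

\emph{Localization.}
The prices outside $\cR$ are nondecreasing.
On $\{R\le K\}$, the inequality $W_t(x)\le W_{s_0}(x)$ therefore gives $c(\underline b)(t-s_0)\le u\pi K$.
Similarly, $t'-s_0\le C(\pi+h)K$.
If $\pi\le h$, the lemma follows from these bounds and \eqref{eq:tail}.
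So assume $\pi>h$. Then $t,t'\in[s_0,s_0+C\pi K]$ on $\{R\le K\}$.

\emph{Reduction to a near tie.}
For $\varrho\in[h,T]$, let $E_\varrho\coloneqq\{R\le K,\ \varrho<|t-t'|\le2\varrho\}$.
On this event, the optimality of $t$ and $t'$ yields
\[
0\le W_{t'}(x)-W_t(x)\le u(p-p')^\top(S_{t'}-S_t)+c_2(b-b')(t'-t)\le ChK\varrho^\beta\eqqcolon\omega .
\]
Some cell $[a,a+\varrho/2]$ of the grid $s_0+(\varrho/2)\mathbb Z$ lies between $t$ and $t'$.
By localization, it belongs to a deterministic list of at most $C\pi K/\varrho$ cells, each with points of $J$ on both sides.
For a cell in this list, put
\[
Q_-\coloneqq\min_{s\in J,\ s\le a}W_s(x),\qquad Q_+\coloneqq\min_{s\in J,\ s\ge a+\varrho/2}W_s(x).
\]
If the cell lies between $t$ and $t'$, both numbers belong to $[W_t(x),W_{t'}(x)]$, so $|Q_+-Q_-|\le\omega$.

\emph{Probability of a near tie.}
Fix a cell.
Condition on $\mu$, on $Y^\perp$, on $\zeta$ up to time $a$, and on the increments of $\zeta$ after time $a+\varrho/2$.
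Then $Q_-$ is fixed, and $Q_+$ is a function of $z\coloneqq\zeta_{a+\varrho/2}-\zeta_a$, whose conditional density is at most $C/\sqrt\varrho$.
Suppose that for some value $z$ all prices are at least $1/K$ on $[a+\varrho/2,T]$. Then for every $z'>z$,
\[
Q_+(z')-Q_+(z)\ge(e^{z'-z}-1)\frac{u\pi}K\ge(z'-z)\frac{u\pi}K .
\]
Hence the values of $z$ that satisfy this price bound and $|Q_+-Q_-|\le\omega$ form a set of diameter at most $2\omega K/(u\pi)$.
A union bound over the cells gives
\[
\PP(E_\varrho)\le C\,\frac{\pi K}{\varrho}\cdot\frac{\omega K}{\pi\sqrt\varrho}\le ChK^3\varrho^{\beta-3/2}.
\]
Summing over $\varrho=2^ih$ and using \eqref{eq:tail}, we obtain
\[
\E|t-t'|\le Ch+ChK^3\sum_{i\ge0}(2^ih)^{-\theta/2}\le Ch^{1-4\theta}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:path}
Suppose Assumption \ref{as:path}.
Then $\E G_\cT(x,\xi)=\nabla F_\cT(x)$ and $\E\|G_\cT(x,\xi)\|^2\le C$. For every $\kappa\in(0,1/2)$,
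\begin{equation}\label{eq:ms}
\E\|G_\cT(x,\xi)-G_\cT(x',\xi)\|^2\le C\|x-x'\|^{2\kappa}\qquad(x,x'\in\cC).
\end{equation}
In particular, $\nabla F_\cT$ is $\kappa$-H\"older continuous, uniformly in $\cT$.
\end{theorem}

\begin{proof}
The moment bound follows from $\|G_\cT\|\le CR$.
It therefore suffices to prove \eqref{eq:ms} for small $h=\|x-x'\|$.
On $\{R\le K\}$ we have $|M_i(x)-M_i(x')|\le CKh\eqqcolon\omega$ for all $i\in I$.
Let $E$ be the event that at least one of the following holds:
\[
|M_i(x)-M_j(x)|\le2\omega\ \text{ for some }i<j\text{ in }I,\qquad |M_j(x)|\le\omega\ \text{ for some }j\ge2\text{ in }I.
\]
Given all variables except $X_j$, each of these conditions confines $X_j$ to an interval of length at most $C\omega$.
Thus $\PP(E)\le C\omega\,\E[N_T^2]\le CKh$.

Consider the event $A\cap\{R\le K\}\setminus E$.
There $i(x)=i(x')$.
Also $|M(x)|>\omega$, because $M_1(x)\ge u/K>\omega$ when $1\in I$ and $h$ is small.
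So $M(x)$ and $M(x')$ have the same sign, and $|w(x)-w(x')|^2\le C\omega$.
By \eqref{eq:gradB}, on this event,
\[
\|G_\cT(x,\xi)-G_\cT(x',\xi)\|^2\le CK^3h+CK^2\sum_{i\in I}|t_{J_i}(x)-t_{J_i}(x')|^{1-\theta}.
\]
The sets $J_i$ are independent of the prices, so Lemma \ref{lem:argmin} and Jensen's inequality apply conditionally on the arrival times.
The event $\{R\le K\}\cap E$ contributes at most $CK^2\PP(E)$ to the expectation, and $\{R>K\}$ contributes at most $Ch$.
Altogether, the left side of \eqref{eq:ms} is at most
\[
CK^3h+CK^2h^{(1-4\theta)(1-\theta)}\le Ch^{1-7\theta}.
\]
Taking $\theta$ small proves \eqref{eq:ms}.

It remains to identify the mean.
Ruin cannot occur before $T_1$, and on $A$,
\[
\inf_{t\in\cT,\ t\ge T_1}(B_t(x)-Z_t)=M(x)-e^{rT_1}X_1 .
\]
Including the right endpoint in $J_i$ does not affect this identity, because $Z$ jumps upward there.
Since $M$ does not involve $X_1$,
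\[
F_\cT(x)=\E\big[\one_A\bar F_X(e^{-rT_1}M(x))\big],\qquad \bar F_X(z)\coloneqq\PP(X>z).
\]
Along $x_s=x+s(y-x)$, the function $M(x_s)$ is a Lipschitz minimum of smooth functions.
Wherever it is differentiable in $s\in(0,1)$, its derivative equals that of any active function, namely $\langle\nabla B_t(x_s),y-x\rangle$ with $t=\tau(x_s)$.
The function $\bar F_X$ is Lipschitz and is $C^1$ away from $0$.
Hence, for almost every $s$,
\[
\frac{d}{ds}\bar F_X(e^{-rT_1}M(x_s))=\langle G_\cT(x_s,\xi),y-x\rangle ,
\]
where both sides vanish almost everywhere on $\{s:M(x_s)=0\}$.
Integrate in $s$ and apply Fubini's theorem. Since $\E G_\cT$ is continuous by \eqref{eq:ms}, it is a gradient of $F_\cT$.
\end{proof}

For $\cT=[0,T]$, one call involves minimizing a continuous path.
The next result shows that prices on a grid of polynomial size suffice.

\begin{corollary}\label{cor:grid}
Suppose Assumption \ref{as:path}, and let $\cT$ be a uniform grid on $[0,T]$ with mesh $\varrho\le1$.
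Then $|\stat_{F_{[0,T]}}(x)-\stat_{F_\cT}(x)|\le C\varrho^{1/7}$ for all $x\in\cC$.
\end{corollary}

\begin{proof}
Let $f=F_{[0,T]}-F_\cT$, and take $\beta=\kappa=0.47$.
With probability at least $1-C\varrho$, no two claims are within $\varrho$ of each other.
In that case each point of $[T_i,T_{i+1}]\cap[0,T]$ is within $\varrho$ of a grid point in the same interval, so the two versions of $M$ differ by at most $CR\varrho^\beta$.
Hence $|f|\le C\varrho^\beta$.

By Theorem \ref{thm:path}, $|\langle\nabla f(x),y-x\rangle|\le C\varrho^\beta/s+Cs^\kappa$ for all $y\in\cC$ and $s\in(0,1]$.
Choosing $s=\varrho^{\beta/(1+\kappa)}$ makes this at most $C\varrho^{1/7}$.
Since $\cC$ contains a ball of its affine hull, the parallel component of $\nabla f(x)$ has norm at most $C\varrho^{1/7}$.
\end{proof}

\subsection{Higher-order smoothness for finitely many dates}
The estimator \eqref{eq:G} can be discontinuous. We now show that its mean is nevertheless smooth up to the boundary of $\cC$ when $\cT$ is finite.
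Constants may now depend on $\cT$.

\begin{assumption}\label{as:smooth}
The set $\cT$ is finite, and $\log X$ has a $C^\infty$ density $\psi$ whose derivatives are all integrable.
\end{assumption}

The conditions on the claims in Assumptions \ref{as:path} and \ref{as:smooth} hold for exponential, lognormal and Lomax distributions, and for gamma and Weibull distributions with shape at least $3/2$.
All models in the experiments of \citep{oy} satisfy both assumptions.

Write $\cT\setminus\{0\}=\{s_1<\dots<s_k\}$ and $s_0=y_0=0$. Define
\[
\Phi(y)\coloneqq\PP(Z_{s_i}\le y_i\text{ for all }i\in[k]),\qquad O_a\coloneqq\{y\in\R^k:y_i-y_{i-1}>a\text{ for all }i\in[k]\}.
\]

\begin{lemma}\label{lem:Phi}
Under Assumption \ref{as:smooth}, $\Phi$ has bounded derivatives of every order on $O_a$ for each $a>0$.
\end{lemma}

\begin{proof}
The increments $D_i\coloneqq Z_{s_i}-Z_{s_{i-1}}$ are independent.
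Given that the claims in $(s_{i-1},s_i]$ occur at times $t_1,\dots,t_n$, the probability of $\{D_i>e^z\}$ is
\[
\int_{\R^n}\one_{\{\sum_le^{rt_l+v_l}>1\}}\prod_{l=1}^n\psi(v_l+z)\,dv .
\]
Its $j$th derivative in $z$ is at most $C_jn^j$ in absolute value.
Averaging over the Poisson process shows that the distribution function $H_i$ of $D_i$ has bounded derivatives of every order on $(a,\infty)$.
This settles $k=1$.

For $k>1$, let $\tilde\Phi$ be the analogue of $\Phi$ built from $D_2,\dots,D_k$. Then
\[
\Phi(y)=\int_{[0,y_1]}\tilde\Phi(y_2-z,\dots,y_k-z)\,dH_1(z).
\]
For $y\in O_a$, the argument of $\tilde\Phi$ lies in the corresponding subset of $\R^{k-1}$.
By induction, derivatives in $y_2,\dots,y_k$ pass under the integral and are bounded.
Moreover, $\partial_{y_1}\Phi(y)=H_1'(y_1)\tilde\Phi(y_2-y_1,\dots,y_k-y_1)$, and all derivatives of this product are bounded.
\end{proof}

\begin{theorem}\label{thm:smooth}
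Under Assumptions \ref{as:path} and \ref{as:smooth}, $F_\cT$ has bounded derivatives of every order on the relative interior of $\cC$.
\end{theorem}

\begin{proof}
We condition on $\mu$; all bounds below are uniform in it.
Let $\mathbf B(x)\coloneqq(B_{s_i}(x))_{i\in[k]}$, and split
\[
B_{s_i}(x)=P_i(x)+V_i(x),\qquad V_i(x)\coloneqq\frac ub\sum_{j\in\cR}p^{(j)}S_{s_i}^{(j)} .
\]
The $P_i$ are deterministic. With $P_0=0$, they satisfy $P_i-P_{i-1}\ge3a$, where $a\coloneqq c(\underline b)\min_i(s_i-s_{i-1})/3$.
Choose a smooth $\chi:\R^k\to[0,1]$ with bounded derivatives that equals $1$ on $O_{2a}$ and $0$ outside $O_{3a/2}$. Then
\begin{equation}\label{eq:split}
1-F_\cT(x)=\E\big[(\chi\Phi)(\mathbf B(x))\big]+\E\big[((1-\chi)\Phi)(\mathbf B(x))\big].
\end{equation}
Every derivative of $\mathbf B$ is $\mathcal O(R)$, so Lemma \ref{lem:Phi} bounds all derivatives of the first term.

The integrand of the second term vanishes unless $V_i(x)\ge a$ for some $i$.
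If $\cR=\emptyset$, we are done.
Otherwise $\pi=\pi(x)>0$ on the relative interior, and
\begin{equation}\label{eq:support}
1/\pi\le CR\quad\text{whenever }\chi(\mathbf B(x))\ne1 .
\end{equation}
By \eqref{eq:factor}, $V_i(x)=e^{\zeta_{s_i}}v_i(x)$, where $v_i$ is determined by $Y^\perp$.
Let $\varphi$ be the Gaussian density of $(\zeta_{s_1},\dots,\zeta_{s_k})$.
Given $Y^\perp$, the vector $\mathbf B(x)$ has the density
\[
q(y,x)=\frac{\varphi(z_1,\dots,z_k)}{\prod_i(y_i-P_i(x))},\qquad z_i=\log\frac{y_i-P_i(x)}{v_i(x)},
\]
extended by zero when some $y_i\le P_i(x)$. This is a smooth function of $(y,x)$.

For any derivative $\partial$ in $x$, of any order, $\partial q/q$ is a polynomial in the following quantities: the $z_i$, the $(y_i-P_i)^{-1}$, the derivatives of $P_i$, and the derivatives of $v_i$ divided by $v_i$.
At $y=\mathbf B(x)$, each is at most $CR^2/\pi$ in absolute value, because $|\zeta_{s_i}|\le CR$ and $V_i\ge u\pi/R$.
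Thus $|\partial q/q|\le C(R^2/\pi)^n$ there, for an integer $n$ depending on $\partial$.

In particular, $\E\int|\partial q|\,dy$ is locally bounded in $x$ for every $\partial$, which justifies differentiating under the integral.
The corresponding derivative of the second term of \eqref{eq:split} is
\[
\E\Big[((1-\chi)\Phi)(\mathbf B(x))\,\frac{\partial q}{q}(\mathbf B(x),x)\Big].
\]
By \eqref{eq:support}, its absolute value is at most $C\,\E[R^{3n}]$, uniformly in $x$.
\end{proof}

\section{Stochastic projected gradient method with reused scenarios}\label{sec:alg}
We now minimize a function $f$ over a compact convex set $\cX\subset\R^d$ of diameter $D>0$. Let $\Delta>0$ satisfy $\max f-\min f\le\Delta$.
The following assumption collects the properties established in Section \ref{sec:grad}.

\begin{assumption}\label{as:alg}
There are $L,H,\sigma>0$, $\nu\in(0,1]$ and $0<\kappa\le\min\{\nu,1/2\}$ such that, for all $x,y\in\cX$:
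\begin{enumerate}[(a)]
\item $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu$;
\item $\E G(x,\xi)=\nabla f(x)$ and $\E\|G(x,\xi)\|^2\le\sigma^2$;
\item $\E\|G(x,\xi)-G(y,\xi)\|^2\le H^2\|x-y\|^{2\kappa}$.
\end{enumerate}
\end{assumption}

The algorithm combines two known ideas: the nested reference points of \citet{zhou} and the chained median-of-means estimates of \citet{bartl}.
Reusing a sample through uniform gradient estimates also appears in \citet{foster}.
The feature we need is that the cost is governed by the length of the trajectory, which turns out to be short for smooth objectives.

Given $\eta\in(0,1]$, put
\[
\delta\coloneqq(\eta/L)^{1/\nu},\qquad\gamma\coloneqq\delta/(2\eta),\qquad\delta_\ell\coloneqq2^{-\ell}D,
\]
and let $\bar\ell$ be the least positive integer with $\delta_{\bar\ell}\le\delta$.
For $\ell\in[\bar\ell]$, define $\rd_\ell(x)$ by rounding $x$ to the lattice $(\delta_\ell/\sqrt d)\mathbb Z^d$ and projecting onto $\cX$.
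Then $\|\rd_\ell(x)-x\|\le\delta_\ell/2$ for $x\in\cX$.
Let $\mathcal N_\ell\coloneqq\rd_\ell(\cX)$ and $\mathcal N_0\coloneqq\{x_0\}$.
The rounding cells that meet $\cX$ lie in a ball of radius $D+\delta_\ell$, and the unit ball has volume at most $(5/\sqrt d)^d$. Hence $|\mathcal N_\ell|\le2^{(\ell+4)d}$.

The sample sizes are
\[
n_0\coloneqq\lceil\sigma^2/\eta^2\rceil,\quad n_\ell\coloneqq\big\lceil(10\ell^2H(3\delta_\ell)^\kappa/\eta)^2\big\rceil,\quad k_\ell\coloneqq(2\ell+8)d+1,\quad n\coloneqq\max\{n_0,\max_{\ell\in[\bar\ell]}k_\ell n_\ell\}.
\]
Given scenarios $\xi_1,\dots,\xi_n$, split the first $k_\ell n_\ell$ of them into $k_\ell$ blocks of size $n_\ell$.
Let $\Gamma_\ell(a,a')$ be the coordinatewise median of the block averages of $G(a,\xi_i)-G(a',\xi_i)$.

\begin{algorithm}
\caption{Stochastic projected gradient method with reused scenarios}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $x_0\in\cX$, accuracy $\eta$, length budget $\Lambda>0$.
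\STATE Draw $\xi_1,\dots,\xi_n$ independently and compute $\bar G=n_0^{-1}\sum_{i\le n_0}G(x_0,\xi_i)$.
\STATE Set $a_0=x_0$ and $a_\ell=\rd_\ell(x_0)$ for $\ell\in[\bar\ell]$.
\FOR{$k=0,1,2,\dots$}
\STATE For each $\ell\in[\bar\ell]$ with $\|a_\ell-x_k\|>\delta_\ell$, reset $a_\ell=\rd_\ell(x_k)$.
\STATE Form $G_k=\bar G+\sum_{\ell}\Gamma_\ell(a_\ell,a_{\ell-1})$, recomputing only terms whose arguments changed.
\STATE Set $x_{k+1}=\proj_\cX(x_k-\gamma G_k)$, $s_k=x_{k+1}-x_k$ and $t_k=\|s_k\|/\gamma$.
\STATE Stop if $t_k\le2\eta$ or $\sum_{i\le k}\|s_i\|\ge\Lambda$.
\ENDFOR
\STATE {\bfseries Output:} $\hat x=x_{j+1}$, where $j$ minimizes $t_j$.
\end{algorithmic}
\end{algorithm}

The iterates depend on the sample, so we first bound the gradient error uniformly.

\begin{lemma}\label{lem:error}
Under Assumption \ref{as:alg}, there is a random variable $e$ with $\E e\le3\eta$ such that $\|G_k-\nabla f(x_k)\|\le e$ at every iteration.
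\end{lemma}

\begin{proof}
Fix $\ell$, a pair $(a,a')\in\mathcal N_\ell\times\mathcal N_{\ell-1}$ with $\|a-a'\|\le3\delta_\ell$, and a coordinate $j$.
Let $\sigma_j^2$ be the variance of that coordinate of $G(a,\xi)-G(a',\xi)$.
For $t\ge1$, a block average deviates from its mean by more than $t\sigma_j/\sqrt{n_\ell}$ with probability at most $t^{-2}$.
The median does so only if at least half of the blocks do, which has probability at most $(2/t)^{k_\ell}$.

There are at most $2^{k_\ell}$ choices of $(a,a',j)$.
The largest deviation, measured in units of $\sigma_j/\sqrt{n_\ell}$, thus exceeds $t$ with probability at most $(4/t)^{k_\ell}$, and its mean is at most $5$.
Since $\sum_j\sigma_j^2\le H^2(3\delta_\ell)^{2\kappa}$,
\[
\E\max_{a,a'}\|\Gamma_\ell(a,a')-\nabla f(a)+\nabla f(a')\|\le\frac{5H(3\delta_\ell)^\kappa}{\sqrt{n_\ell}}\le\frac{\eta}{2\ell^2}.
\]
When $G_k$ is formed, $\|a_\ell-x_k\|\le\delta_\ell$ for all $\ell\ge0$.
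Therefore $\|a_\ell-a_{\ell-1}\|\le3\delta_\ell$ and $\|\nabla f(a_{\bar\ell})-\nabla f(x_k)\|\le\eta$.
By telescoping, we may take $e$ to be $\eta+\|\bar G-\nabla f(x_0)\|$ plus the sum of the above maxima over $\ell$.
\end{proof}

The next lemma adapts the quantitative Sard theorem of \citet{yomdin} to a polytope.
It plays the role that \L ojasiewicz-type inequalities play in bounding the length of gradient trajectories \citep{kurdyka}.

\begin{lemma}\label{lem:sard}
Let $\cX$ be a polytope, and let $f$ have bounded derivatives of every order on its relative interior.
For every $\theta>0$ there is $C$ such that, for all $t\in(0,1]$, the set $\{f(x):\stat_f(x)\le4t\}$ is covered by at most $Ct^{-\theta}$ intervals of length $t$.
The constant depends on $f$ only through bounds on its derivatives.
\end{lemma}

\begin{proof}
Work in the affine hull of $\cX$. By convexity, all derivatives extend continuously to $\cX$.
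Take an integer $k\ge d/\theta$, and cover $\cX$ by at most $Ct^{-\theta}$ cubes of side $t^{1/k}$.
For each cube $Q$ meeting $\cX$, a Taylor polynomial $P$ of degree $k$ satisfies $|f-P|+\|\nabla f-\nabla P\|\le Ct$ on $Q\cap\cX$.

Suppose that $x\in Q\cap\cX$ and $\stat_f(x)\le4t$.
Let $\mathcal F$ be the face whose relative interior contains $x$, and let $\Pi$ be the projection onto its direction space.
Then $\|\Pi\nabla f(x)\|\le4t$, so $x$ belongs to
\[
E\coloneqq\{y\in Q\cap\mathcal F:\|\Pi\nabla P(y)\|^2\le C^2t^2\}.
\]
By Lemma \ref{lem:semi}, $E$ has a bounded number of components.
Integrating $\Pi\nabla P$ along the curves given by that lemma shows that $P$, and hence $f$, varies by at most $Ct$ on each component.
Summing over the cubes and the finitely many faces completes the proof.
\end{proof}

\begin{theorem}\label{thm:alg}
Suppose Assumption \ref{as:alg}, and let $\eta=\varepsilon/27$.
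Algorithm \ref{alg} uses $\mathcal O(\varepsilon^{-2})$ scenarios, and its numbers of gradient calls and iterations are
\begin{equation}\label{eq:cost}
\tilde{\mathcal O}\big((1+\Lambda)\,\varepsilon^{-2-(1-2\kappa)/\nu}\big).
\end{equation}
Its output is $\varepsilon$-stationary in each of the following cases:
\begin{enumerate}[(a)]
\item $\Lambda=\Delta/\eta$;
\item $f$ and $\cX$ are as in Lemma \ref{lem:sard}, $\Lambda=\eta^{-\theta}$ for a fixed $\theta>0$, and $\varepsilon$ is sufficiently small.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Cost.}
We have $\bar\ell=\mathcal O(\log(1/\eta))$ and $k_\ell n_\ell\le C\ell(1+\ell^44^{-\kappa\ell}\eta^{-2})$, so $n=\mathcal O(\eta^{-2})$.
Before each reset of $a_\ell$, the iterates have traveled at least $\delta_\ell/2$ since it was last set.
Hence the $\ell$th term of $G_k$ is computed at most $1+3\Lambda/\delta_\ell$ times, and the number of calls is at most
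\[
n_0+\sum_{\ell=1}^{\bar\ell}2k_\ell n_\ell\Big(1+\frac{3\Lambda}{\delta_\ell}\Big)=\tilde{\mathcal O}\big(\eta^{-2}+\Lambda\delta^{-1}+\Lambda\eta^{-2}\delta^{2\kappa-1}\big).
\]
Every step except possibly the last is longer than $\delta$, so there are at most $1+\Lambda/\delta$ iterations.
Since $\kappa\le\nu$ implies $1/\nu\le2+(1-2\kappa)/\nu$, both counts satisfy \eqref{eq:cost}.

\emph{Accuracy.}
The definition of the projection gives $-s_k/\gamma-G_k\in N_\cX(x_{k+1})$ and $\langle G_k,s_k\rangle\le-t_k\|s_k\|$.
Also, $L\|s_k\|^\nu=\eta(t_k/(2\eta))^\nu\le\max\{\eta,t_k/2\}$.
With Lemma \ref{lem:error}, these facts yield
\begin{align}
\stat_f(x_{k+1})&\le t_k+e+\max\{\eta,t_k/2\},\label{eq:stat}\\
f(x_k)-f(x_{k+1})&\ge\big(t_k-e-\max\{\eta,t_k/2\}\big)\|s_k\|.\notag
\end{align}
We claim that $\min_kt_k\le4\max\{\eta,e\}$.
Given the claim, \eqref{eq:stat} implies $\E[\stat_f(\hat x)]\le6\eta+7\,\E e\le\varepsilon$.

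Suppose that the claim fails for some sample.
Then the algorithm stops with $\sum_k\|s_k\|\ge\Lambda$, and every step satisfies
\begin{equation}\label{eq:descent}
t_k>4\eta,\qquad f(x_k)-f(x_{k+1})\ge t_k\|s_k\|/4,\qquad\stat_f(x_{k+1})\le2t_k .
\end{equation}
In case (a), the total decrease exceeds $\eta\Lambda=\Delta$, which is impossible.

In case (b), fix $t=2^i\eta\le1$ with $i\ge0$, and consider the steps with $t_k\in[t,2t)$.
By \eqref{eq:descent}, the intervals
\[
\big[f(x_{k+1}),\ f(x_{k+1})+t\|s_k\|/4\big)
\]
are disjoint and have length at most $tD/4$. Their left endpoints lie in $\{f(x):\stat_f(x)\le4t\}$.
By Lemma \ref{lem:sard} with exponent $\theta/2$, their union has measure at most $Ct^{1-\theta/2}$.
These steps therefore have total length at most $Ct^{-\theta/2}$.
The steps with $t_k\ge1$ have total length at most $4\Delta$.
Summing over $i$ gives $\sum_k\|s_k\|\le C\eta^{-\theta/2}$ with a deterministic $C$.
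For small $\eta$ this is less than $\Lambda$, a contradiction.
\end{proof}

\section{Complexity of ruin probability minimization}\label{sec:complexity}
We can now state the main result.

\begin{theorem}\label{thm:main}
Fix $\theta>0$.
For all sufficiently small $\varepsilon$, Algorithm \ref{alg} with suitable parameters finds an $\varepsilon$-stationary point of \eqref{eq:problem} from $\mathcal O(\varepsilon^{-2})$ scenarios. Its number of gradient calls is
\begin{enumerate}[(a)]
\item $\mathcal O(\varepsilon^{-2-\theta})$ under Assumptions \ref{as:path} and \ref{as:smooth}, which cover $\cT=\{T\}$;
\item $\mathcal O(\varepsilon^{-3-\theta})$ under Assumption \ref{as:path}, uniformly over all $\cT$, including $\cT=[0,T]$;
\item $\tilde{\mathcal O}(\varepsilon^{-2-1/\alpha})$ under Assumption \ref{as:terminal}, for $\cT=\{T\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\cX=\cC$ and $\Delta=1$.
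In (a) and (b), use the estimator \eqref{eq:G}. Theorem \ref{thm:path} gives Assumption \ref{as:alg} with any $\nu=\kappa<1/2$.
Choose $\kappa$ so that $(1-2\kappa)/\kappa\le\theta/3$.
For (a), Theorem \ref{thm:smooth} allows us to apply Theorem \ref{thm:alg}(b) with $\Lambda=\eta^{-\theta/3}$.
For (b), apply Theorem \ref{thm:alg}(a).
For (c), Theorem \ref{thm:terminal} gives $\nu=\alpha$ and $\kappa=\alpha/2$, and Theorem \ref{thm:alg}(a) gives the exponent $3+(1-\alpha)/\alpha=2+1/\alpha$.
\end{proof}

By Corollary \ref{cor:grid} and the uniformity in (b), the problem with $\cT=[0,T]$ can be solved with the same numbers of scenarios and calls, up to constants, using prices at $\mathcal O(\varepsilon^{-7})$ dates.

Finally, we show that the exponent $2$ cannot be lowered.
A method with $n$ gradient calls sees at most $n$ scenarios, so the next bound applies to both counts.

\begin{theorem}\label{thm:lower}
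Fix any $\cT$ and any insurance parameters with $c(\underline b)>0$. Let $m=2$, and let the claims be gamma distributed with shape $5$.
There is $c>0$ such that for every $n\ge1$ there are two price distributions, with ruin probabilities $F_+$ and $F_-$, for which every possibly randomized function $\hat x$ of $n$ scenarios satisfies
\[
\max_\pm\E_\pm[\stat_{F_\pm}(\hat x)]\ge c/\sqrt n .
\]
These models satisfy Assumption \ref{as:terminal} with $\alpha=1$, Assumption \ref{as:path}, and, for finite $\cT$, Assumption \ref{as:smooth}, all with bounds independent of $n$.
\end{theorem}

\begin{proof}
First consider the deterministic prices $S_t=(e^{\bar\mu t},1)$ with $\bar\mu>0$.
Let $\Psi(q,b)$ be the ruin probability for $p=(q,1-q)$.
By Theorem \ref{thm:path},
\[
\Upsilon(q,b)\coloneqq-\partial_q\Psi(q,b)=\frac ub\,\E\big[w\,(e^{\bar\mu\tau}-1)\big]
\]
is continuous.
The integrand is nonnegative and is positive on $\{N_T=1\}$, so $\Upsilon>0$.

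At $q=0$, the variables $w$ and $\tau$ do not depend on $\bar\mu$.
On $\{N_T=1,\ T_1\ge T/2\}$, we have $\tau\ge T/2$, and $w$ is bounded away from zero uniformly in $b$.
Hence $\min_b\Upsilon(0,b)\to\infty$ as $\bar\mu\to\infty$.
At $q=1$, we have $(u/b)e^{\bar\mu\tau}\le B_\tau\le M+Z_T$, so
\[
\Upsilon(1,b)\le\sup_{z>0}zf_X(z)+\underline\rho^{-1}\sup_{z>0}f_X(z)\,\E Z_T ,
\]
independently of $\bar\mu$.
Fix $\bar\mu$ so large that $\Upsilon(0,b)\ge4\Upsilon(1,b)$ for all $b$, and put $c_0\coloneqq\min\Upsilon>0$.

Let $\vartheta\coloneqq1/(3\sqrt n)$ and $\cR=\emptyset$.
Under $\PP_\pm$, let $\mu=(\bar\mu,0)$ with probability $(1\pm\vartheta)/2$ and $\mu=(0,\bar\mu)$ otherwise.
The prices are bounded independently of $n$, so the stated assumptions hold. We have
\[
\partial_qF_\pm(q,b)=-\frac{1\pm\vartheta}2\Upsilon(q,b)+\frac{1\mp\vartheta}2\Upsilon(1-q,b).
\]
Both derivatives are at most $-c_0/4$ at $q=0$ and at least $c_0/4$ at $q=1$.
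For $0<q<1$, both directions $\pm(1,-1,0)/\sqrt2$ are feasible, and $|\partial_qF_+-\partial_qF_-|\ge2c_0\vartheta$.
In all cases,
\[
\stat_{F_+}(x)+\stat_{F_-}(x)\ge c_0\vartheta/\sqrt2\qquad(x\in\cC).
\]
The Kullback--Leibler divergence between the two laws of $n$ scenarios is $n\vartheta\log\frac{1+\vartheta}{1-\vartheta}\le3n\vartheta^2=1/3$.
By Pinsker's inequality, their total variation distance is less than $1/2$.
Integrating the last display against the minimum of the two laws of $\hat x$ gives
\[
\E_+[\stat_{F_+}(\hat x)]+\E_-[\stat_{F_-}(\hat x)]\ge\frac{c_0}{6\sqrt{2n}} .\qedhere
\]
\end{proof}

\section{Concluding Remarks}\label{sec:end}
For geometric Brownian assets, smooth claims and finitely many solvency dates, the optimal exponent of the stochastic gradient complexity is $2$, compared with a bound above $8$ in \citep{oy}.
Ruin in continuous time can be treated with the same optimal order of scenarios.

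As in \citep{oy}, the guarantees concern stationarity and not global optimality.
Unlike their method, ours needs upper bounds on $L$, $H$ and $\sigma$, and it stores its scenarios.
The number of assets is fixed throughout. The constant in Lemma \ref{lem:sard} may grow rapidly with it, so the rate in Theorem \ref{thm:main}(a) may require very small $\varepsilon$ for large portfolios. Parts (b) and (c) do not use that lemma.
We have not tested the method numerically.

For $\cT=[0,T]$, our bounds place the optimal exponent for gradient calls between $2$ and $3$.
Extending Theorem \ref{thm:smooth} to this case would show that it equals $2$ for smooth claims.

\begin{thebibliography}{20}

\bibitem[Arjevani et~al.(2023)]{arjevani}
Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth.
Lower bounds for non-convex stochastic optimization.
\emph{Mathematical Programming}, 199:165--214, 2023.

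\bibitem[Asmussen(2018)]{asmussen}
S.~Asmussen.
Conditional Monte Carlo for sums, with applications to insurance and finance.
\emph{Annals of Actuarial Science}, 12(2):455--478, 2018.

\bibitem[Asmussen and Rubinstein(1999)]{asmussenrubinstein}
S.~Asmussen and R.~Y. Rubinstein.
Sensitivity analysis of insurance risk models via simulation.
\emph{Management Science}, 45(8):1125--1141, 1999.

\bibitem[Bartl and Mendelson(2025)]{bartl}
D.~Bartl and S.~Mendelson.
Uniform mean estimation via generic chaining.
arXiv:2502.15116, 2025.

\bibitem[Fang et~al.(2018)]{fang}
C.~Fang, C.~J. Li, Z.~Lin, and T.~Zhang.
SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator.
\emph{Advances in Neural Information Processing Systems}, 31, 2018.

\bibitem[Fatkhullin et~al.(2025)]{fatkhullin}
I.~Fatkhullin, F.~H\"ubler, and G.~Lan.
Can SGD handle heavy-tailed noise?
arXiv:2508.04860, 2025.

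\bibitem[Foster et~al.(2018)]{foster}
D.~J. Foster, A.~Sekhari, and K.~Sridharan.
Uniform convergence of gradients for non-convex learning and optimization.
arXiv:1810.11059, 2018.

\bibitem[Ghadimi et~al.(2016)]{ghadimi}
S.~Ghadimi, G.~Lan, and H.~Zhang.
Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization.
\emph{Mathematical Programming}, 155:267--305, 2016.

\bibitem[Hald and Schmidli(2004)]{hald}
M.~Hald and H.~Schmidli.
On the maximisation of the adjustment coefficient under proportional reinsurance.
\emph{ASTIN Bulletin}, 34(1):75--83, 2004.

\bibitem[Kim and Pollard(1990)]{kimpollard}
J.~Kim and D.~Pollard.
Cube root asymptotics.
\emph{The Annals of Statistics}, 18(1):191--219, 1990.

\bibitem[Kurdyka(1998)]{kurdyka}
K.~Kurdyka.
On gradients of functions definable in o-minimal structures.
\emph{Annales de l'Institut Fourier}, 48(3):769--783, 1998.

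\bibitem[Li et~al.(2026)]{li}
M.~Li, T.~Tsuchiya, and K.~Yamanishi.
Composite online-to-nonconvex conversion with optimal oracle complexity.
arXiv:2610.12328, 2026.

\bibitem[Loisel and Privault(2009)]{loisel}
S.~Loisel and N.~Privault.
Sensitivity analysis and density estimation for finite-time ruin probabilities.
\emph{Journal of Computational and Applied Mathematics}, 230(1):107--120, 2009.

\bibitem[Otsuki and Yagishita(2024)]{oy}
Y.~Otsuki and S.~Yagishita.
Optimal reinsurance and investment via stochastic projected gradient method based on Malliavin calculus.
arXiv:2411.05417, 2024.

\bibitem[Panjer(1981)]{panjer}
H.~H. Panjer.
Recursive evaluation of a family of compound distributions.
\emph{ASTIN Bulletin}, 12(1):22--26, 1981.

\bibitem[Privault and Wei(2004)]{privaultwei}
N.~Privault and X.~Wei.
A Malliavin calculus approach to sensitivity analysis in insurance.
\emph{Insurance: Mathematics and Economics}, 35(3):679--690, 2004.

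\bibitem[Schmidli(2002)]{schmidli}
H.~Schmidli.
On minimizing the ruin probability by investment and reinsurance.
\emph{The Annals of Applied Probability}, 12(3):890--907, 2002.

\bibitem[Yomdin(1983)]{yomdin}
Y.~Yomdin.
The geometry of critical and near-critical values of differentiable mappings.
\emph{Mathematische Annalen}, 264:495--515, 1983.

\bibitem[Yomdin and Comte(2004)]{yomdincomte}
Y.~Yomdin and G.~Comte.
\emph{Tame Geometry with Application in Smooth Analysis}.
Lecture Notes in Mathematics 1834, Springer, 2004.

\bibitem[Zhou et~al.(2018)]{zhou}
D.~Zhou, P.~Xu, and Q.~Gu.
Stochastic nested variance reduction for nonconvex optimization.
arXiv:1806.07811, 2018.

\end{thebibliography}
\end{document}
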